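# Predictive Bandits with Many Measurements: Only Noisy Measurements Speed Up Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the predictive bandits of Lindståhl, Proutiere and Johnsson, a decision maker may pay $c$ to measure one of $K$ Bernoulli arms, with error probability $\varepsilon$, before playing. We determine how far the worst-case regret can be reduced by allowing $m$ measurements per round. Let $\rho=\varepsilon(1-2\varepsilon)^2$. When $K$ exceeds a constant multiple of $\min\{m,1/c,1/\varepsilon\}$, the minimax regret is, up to universal constants,

$$\min\Big\{T,\ \sqrt{KT},\ \sqrt{\tfrac T\rho\big(\tfrac Km+\log(2+K\rho)\big)}+\big(\tfrac{cK}{\rho}\big)^{1/3}T^{2/3}\Big\}.$$

Free and perfect measurements of a small constant fraction of the arms thus leave the regret at the bandit rate $\sqrt{KT}$. If the same measurements are wrong a quarter of the time, it falls to the full-information rate $\sqrt{T\log K}$.

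## I. Introduction

Predictive bandits [1] model a decision maker who can pay to predict the current reward of an arm before choosing which arm to play. An example is a transmitter that probes radio channels. For one measurement per round, [1] gives asymptotic instance-specific regret lower bounds and analyzes an algorithm for perfect measurements. It studies the effect of noise on its algorithms numerically, and proposes multiple measurements as a direction for further work.

A larger measurement budget supplies more data. It also strengthens the benchmark, which is the best policy with the same budget, cost and noise. We show that the noise decides which effect prevails. We make three contributions.

(a) We prove a minimax lower bound that depends explicitly on all five parameters $K,T,m,c,\varepsilon$. It shows that $\sqrt{KT}$ cannot be beaten unless $m\rho$ is large and $c$ is small compared with $\rho\sqrt{K/T}$.

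(b) We give algorithms that match this bound with no logarithmic gap. In the worst case, one extra measurement is therefore worth about $\rho=\varepsilon(1-2\varepsilon)^2$ plays. This exchange rate vanishes both for useless measurements and for perfect ones.

(c) We deduce that the minimax regret is not monotone in the noise, with a ratio as large as $\sqrt{K/\log K}$. We also find an intermediate range of horizons in which it grows as $T^{2/3}$.

## II. Related Work

Observing before playing is studied with perfect probes in [2], [3]. Kaluguri and Karamchandani [4] prove instance-dependent bounds for a noisy cascade that must stop at the first positive signal. In [5], [6] the benchmark is the best single arm, so it does not benefit from probing.

The closest minimax results concern exact observations. Vial et al. [7] prove that cascading bandits have regret $\tilde\Theta(\sqrt{KT})$, independently of the list length. For Pandora's box, a $\sqrt{KT}$ lower bound holds even with full feedback [8], [9]. Following [10], Liu et al. [11] match it up to logarithms, and Hu and Ghuge [12] extend this rate to strongly monotone problems. The case $\varepsilon=0$ of our result is the analogue of these bounds, and we borrow from [7]–[9] the use of small means in hard instances. What is new here is the dependence on the noise, and the exact trade-off below $\sqrt{KT}$.

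Rates of the forms $\sqrt{KT/m}$ and $(cK)^{1/3}T^{2/3}$ are known when extra observations cannot influence the current play [13], [14]. In those models perfect observations do reduce the regret, since the benchmark cannot use them.

Our algorithms build on optimism for monotone problems [10], the MOSS index [15], median elimination and its version with simultaneous samples [16], [17], and index rules for sleeping arms [18]. Our lower bound uses the data-processing inequality as in [19].

## III. Models and Preliminaries

The rewards $X_k(t)\sim\mathrm{Ber}(\theta_k)$ are independent across arms $k\in[K]$ and rounds $t\le T$. Only $\theta\in[0,1]^K$ is unknown. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $1/0=\infty$.

**Measurements.** In each round the decision maker may adaptively measure up to $m$ distinct arms, where $1\le m<K$, at cost $c\in[0,1]$ each. Measuring $k$ reveals the signal $Z_k(t)$, which is $X_k(t)$ flipped independently with probability $\varepsilon\in[0,1/2]$. She then plays any arm and observes its reward. The model of [1] is the case $m=1$.

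Put $\gamma=1-2\varepsilon$ and $\rho=\varepsilon\gamma^2$. For an arm of mean $x$, the probability of a positive signal and the mean rewards after a positive and a negative signal are

$$p(x)=\varepsilon+\gamma x,\qquad a(x)=\frac{(1-\varepsilon)x}{p(x)},\qquad b(x)=\frac{\varepsilon x}{1-p(x)}.$$

For $\varepsilon=0$ we set $a\equiv1$ and $b\equiv0$. For $\varepsilon>0$, the maps $a$ and $b$ shift the log-odds by constants. In all cases they are nondecreasing, $b(x)\le x\le a(x)$, and $p(x)a(x)+(1-p(x))b(x)=x$.

**Static policies.** A static policy $u$ is a decision tree for one round. It ends by playing an *option* $o=(k,z)$, meaning arm $k$ with signal $z\in\{1,0,\emptyset\}$, where $\emptyset$ stands for unmeasured. The mean rewards of these options are

$$r_{k,1}=a(\theta_k),\qquad r_{k,0}=b(\theta_k),\qquad r_{k,\emptyset}=\theta_k.$$

Let $\mu_\theta(u)$ be the expected reward of $u$ net of costs. It is affine in each $\theta_k$. Let $V(\theta)=\max_u\mu_\theta(u)$.

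**Learning algorithms and their regret.** An algorithm $\pi$ chooses $u_t$ from past observations, possibly at random. Define

$$R^\pi_\theta(T)=TV(\theta)-\sum_{t\le T}\mathbb E\,\mu_\theta(u_t),\qquad R^\star=\inf_\pi\sup_\theta R^\pi_\theta(T).$$

Our results are stated in terms of

$$H=\frac Km+\log(2+K\rho),\qquad \Phi=\sqrt{\frac{HT}\rho}+\Big(\frac{cK}\rho\Big)^{1/3}T^{2/3},$$

with $\Phi=\infty$ when $\rho=0$.

## IV. Regret Lower Bound

**Theorem 1.** *There is a universal constant $K_0$ such that, if $K\ge K_0\min\{m,1/c,1/\varepsilon\}$, then*

$$R^\star\gtrsim\min\{T,\sqrt{KT},\Phi\}.$$

Some condition on $K$ is necessary. If $c=\varepsilon=0$ and $m=K-1$, the regret is zero: measure in any order, and play the first positive arm or else the remaining one.

The theorem has the following informal explanation. When the means are near $x$, a measurement carries about $\gamma^2x$ times as much information as the play of a constant-mean option, for the same relative change in the mean. Hard instances therefore have small $x$. They cannot go below $\max\{1/m,c,\varepsilon\}$, since relative differences between arms would then cease to matter. A measurement is thus worth at most about $1/m+c+\rho$ plays. The first term adds up to one play per round, and the second is paid for in full. Only the third can help.

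*Proof of Theorem 1.* Let

$$h=\max\{1/m,8c,8\varepsilon\},\qquad s=\max\{1,\lfloor1/h\rfloor\},\qquad x=\frac1{4s}.$$

Then $s\le\min\{m,1/c,1/\varepsilon\}\le K/K_0$ and $x\le\min\{1/4,h/2\}$. If $s\ge2$, then also $c,\varepsilon\le x/2$.

Fix $\delta\in(0,1]$. Put each arm in a set $G$ of good arms independently with probability $s/K$. Good arms have mean $x^+=x(1+\delta)$ and the others have mean $x$. We have $x\le p(x)\le p(x^+)\le1/2$. For $w\in[0,1]$, the log-odds of $x(1+\delta w)$ and of $x$ differ by at most $4\delta w/3$.

Fix an algorithm and let $\bar R$ be its regret averaged over $G$.

*Step 1. A baseline.* Define

$$f(v)=-c+(1-\varepsilon)x+(1-p(x))v,\qquad v_0=x,\qquad v_j=\max\{x,f(v_{j-1})\}.$$

The sequence $v_j$ is nondecreasing and lies in $[x,a(x)]$. Moreover $1-v_m\ge3/20$, by the following cases.

- If $h=1/m$, then $s=m$ and $v_m\le(m+1)x\le1/2$.
- If $h=8\varepsilon$, then $p(x)\le5\varepsilon$, so $1-a(x)=\varepsilon(1-x)/p(x)\ge3/20$.
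- If $h=8c$, then $p(x)\le5c$, so $f(v)\le\frac45p(x)+(1-p(x))v$ and $v_m\le4/5$.

*Step 2. The value of knowing $G$.* Let $g=\min\{|G|,s\}$. We claim that $V(\theta)\ge v_m+\delta g/(150s)$.

Note that $f(x)-x=\gamma x(1-x)-c$, which is nonnegative when $s\ge2$. So if $f(x)<x$, then $s=1$ and $v_m=x$, and playing a good arm gains $\delta/4$.

Otherwise $v_j=f(v_{j-1})$ for all $j$. Measure up to $m$ arms, beginning with $g$ good ones. Play the first positive arm, or an unmeasured arm if there is none. Let $f^+$ be $f$ with $x^+$ in place of $x$. For $v\in[0,1]$,

$$f^+(v)-f(v)=x\delta\,(\varepsilon+\gamma(1-v))\ge x\delta(1-v)/2.$$

Hence this policy exceeds $v_m$ by at least

$$\sum_{i=1}^g(1-p(x^+))^{i-1}(f^+-f)(v_{m-i})\ \ge\ g\cdot\frac38\cdot\frac{x\delta}2\cdot\frac3{20}.$$

Here we used $p(x^+)\le5/(8s)$ for $s\ge2$. The claim follows.

Since $g\ge|G|-|G|^2/(4s)$ and $\mathbb E|G|^2\le2s^2$, we have $\mathbb Eg\ge s/2$. Therefore

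$$\mathbb EV(\theta)\ge v_m+\kappa\delta,\qquad\kappa=1/300.\tag{1}$$

*Step 3. The reward of the learner.* At the start of round $t$, the posterior of $G$ is a product measure. Let $w_k=w_k(t)$ be its marginals. The conditional expected net reward of the round is then $\mu_\lambda(u_t)$, where $\lambda_k=x(1+\delta w_k)$.

Call a measurement *late* if a positive signal has already been seen in its round, and *early* otherwise. Put $\beta=\kappa/8$. We claim that every policy $u$ satisfies

$$\mu_\lambda(u)+c\,\mathbb E_\lambda[\#\text{late}]\le v_m+2\beta\delta+2x\delta\sum_kw_k\mathbf 1\{w_k>\beta\}.\tag{2}$$

Use a potential equal to $v_j$ while $j$ measurements remain and no signal is positive, and equal to $a(x)$ afterwards.

- An early measurement of $k$ raises the expected potential, net of its cost, by at most $(p(\lambda_k)-p(x))(a(x)-v_{j-1})\le\lambda_k-x$.
- A late measurement costs $c$ and leaves the potential unchanged.
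- The mean of the option played exceeds the potential by at most the increase of that option's mean when its arm moves from $x$ to $\lambda_k$.

Consider first the arms with $w_k\le\beta$. For them $\lambda_k-x\le\beta\delta p(\lambda_k)$. The sum of $p(\lambda_k)$ over early measurements has mean at most one, so their measurements contribute at most $\beta\delta$. Their play contributes at most $\beta\delta$, by the bound on log-odds.

For any other arm, the measurement contributes at most $\lambda_k-x$. So does the play. This is clear if the arm is unmeasured. If it is measured, the increase averaged over its signal is

$$\lambda_k-p(\lambda_k)a(x)-(1-p(\lambda_k))b(x)\le\lambda_k-x.$$

This proves (2).

Let $\mathbb P^1_k$ and $\mathbb P^0_k$ be the laws of the history given $k\in G$ and $k\notin G$. Define

$$E_k=\{\exists t\le T:w_k(t)>\beta\},\qquad q=\frac1K\sum_k\mathbb P^1_k(E_k).$$

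The sum in (2) has expectation at most $sq$. Let $N_{\rm late}$ be the total number of late measurements. Then (1) and (2) give

$$\bar R\ge\delta T\,(3\kappa/4-q/2)+c\,\mathbb EN_{\rm late}.$$

Consequently, either $\bar R\ge\kappa\delta T/2$, or

$$q>\kappa/2\quad\text{and}\quad c\,\mathbb EN_{\rm late}\le\delta T/2.\tag{3}$$

We now exclude (3) for two choices of $\delta$.

*Step 4. The total information.* In either direction, the KL divergence between $\mathbb P_k^0$ and $\mathbb P_k^1$ grows by at most:

- $2\gamma^2x\delta^2$ per measurement of $k$, by the $\chi^2$ bound;
- $\delta^2/4$ per play of $k$, since Bernoulli laws whose log-odds differ by $d$ have divergence at most $d^2/8$.

We have $\mathbb P^0_k\le2\mathbb P$, where $\mathbb P$ is the unconditional law. The expected total number of early measurements is at most $T/x$. Also $\gamma^2x\le1/(2m)+4c+4\rho$ and $N_{\rm late}\le mT$. Under (3), the chain rule therefore gives

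$$\sum_kKL(\mathbb P_k^0\|\mathbb P_k^1)\lesssim\delta^2\big(T+\gamma^2x\,\mathbb EN_{\rm late}\big)\lesssim\delta^2T\big(1+\rho\min\{m,\delta/c\}\big).$$

For a constant $\alpha\le1$, take

$$\delta=\alpha\min\Big\{1,\sqrt{\tfrac KT},\ \max\Big\{\sqrt{\tfrac K{m\rho T}},\big(\tfrac{cK}{\rho T}\big)^{1/3}\Big\}\Big\}.$$

The sum of divergences is then $O(\alpha^2K)$. The maximal inequality for the martingale $w_k(t)$ gives $\mathbb P(E_k)\le s/(\beta K)$. By the inequalities of Pinsker and Jensen,

$$q\le\frac2{\beta K_0}+O(\alpha).$$

This contradicts (3) for $K_0$ large and $\alpha$ small. Thus

$$R^\star\gtrsim\min\Big\{T,\sqrt{KT},\sqrt{\tfrac{KT}{m\rho}}+\big(\tfrac{cK}\rho\big)^{1/3}T^{2/3}\Big\}.\tag{4}$$

Let $C_1$ be a large constant. If $m\rho<C_1$ or $c>\rho$, the right side of (4) is of order $\min\{T,\sqrt{KT}\}$, and we are done.

*Step 5. The information about one arm.* Suppose $m\rho\ge C_1$ and $c\le\rho$. Then $h=8\varepsilon$, $\gamma^2x\le4\rho$ and $s\le1/\rho$.

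Stop the history at the start of the first round in which $w_k(t)>\beta$ or arm $k$ has already been played $\lceil\rho T\rceil$ times. Let $E_k'\supseteq E_k$ be the event that this happens by round $T$. There are $T$ plays in all, so Markov's inequality gives

$$\frac1K\sum_k\mathbb P^0_k(E'_k)\le\frac{2s}{\beta K}+\frac2{K\rho}\le\frac{C_2}{K\rho},\qquad C_2=\frac2\beta+2.$$

Arm $k$ is measured at most $T$ times. On the stopped history we thus have $KL(\mathbb P^1_k\|\mathbb P^0_k)\le9\rho\delta^2T+1$.

The Bernoulli divergence $I$ is jointly convex and satisfies $I(y,z)\ge y\log(1/z)-\log2$. Data processing therefore yields

$$q\le\frac{9\rho\delta^2T+2}{\log(K\rho/C_2)}.$$

Take $\delta=\alpha\min\{1,\sqrt{\log(2+K\rho)/(\rho T)}\}$. Since $K\rho\ge C_1$, this contradicts (3) for $C_1$ large and $\alpha$ small. Hence

$$R^\star\gtrsim\min\{T,\sqrt{T\log(2+K\rho)/\rho}\},$$

which together with (4) proves the theorem. ∎

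## V. Algorithms

Both algorithms use the following index. Given an integer $s\ge1$, an accuracy $\delta\in(0,1]$, and $n$ Bernoulli samples with average $\hat p_n$, let

$$U^{s,\delta}(n)=\min\big\{1,\ \hat p_n+\delta^{-1/2}(\hat p_n+1/s)^{1/4}n^{-3/4}\big\},\qquad U^{s,\delta}(0)=1.$$

The integer $s$ is defined anew in each subsection.

### A. The bandit regime

A *model* $M$ is any collection of numbers $(p_k,r_{k,1},r_{k,0},r_{k,\emptyset})_{k\in[K]}$ in $[0,1]$, read as signal probabilities and option means. It need not arise from any $\theta$. We define $\mu_M(u)$ and $V(M)$ as before, and call $M$ *ordered* if $r_{k,1}\ge r_{k,0}$ for all $k$.

> **Algorithm 1: Optimistic Measurements (OM)**
>
> 1. Set $\delta=\sqrt{K/T}$ and $s=\min\{m,\lceil1/c\rceil\}$. If $\delta$ exceeds a small universal constant $\bar\delta$, always play arm 1 without measuring.
> 2. Otherwise, in each round $t\le K$, measure arms $t,\dots,t+s-1$ modulo $K$ and play any arm.
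> 3. In each later round, form a model $M_t$. For $p_k$, use $U^{s,\delta}$ on the signals of arm $k$. For $r_o$, use $U^{1,\delta}$ on the rewards of option $o$. Then replace $r_{k,0}$ by $\min\{r_{k,0},r_{k,1}\}$.
> 4. Apply the optimal policy of $M_t$, found by backward induction.

**Theorem 2.** *For all parameters and all $\theta$, $R^{\rm OM}_\theta(T)\lesssim\min\{T,\sqrt{KT}\}$.*

The proof is in Appendix I. We make no claim on the running time of line 4.

### B. Using the spare budget

Assume now that

$$\Phi\le\tfrac12\min\{T,\sqrt{KT}\}.\tag{5}$$

Put $\delta_\star=\Phi/T$ and $s=\lceil1/\rho\rceil$. Condition (5) gives $m\rho\ge4$, so $2s\le m$. It also gives $cK/(\rho T)\le\delta_\star^3\le\delta_\star K/T$, so $c/\rho\le\delta_\star$.

Every signal is positive with probability at least $\varepsilon$. A good policy can therefore usually decide after $s$ measurements and spend the remaining budget on ranking the arms. The ranking procedure below requests its samples in *batches* of at most $m/2$ distinct arms. Each step uses fresh samples.

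> **Procedure Screen$(\delta)$**
>
> Set $N=\lceil1/(\rho\delta^2)\rceil$, $\ell=\log(eK/s)$, $R=\lfloor\log_2\ell\rfloor$ and $S_0=[K]$.
>
> 1. For $r=0,\dots,R-1$, measure each arm of $S_r$ exactly $\lceil(3/2)^r\rceil N$ times. Let $S_{r+1}$ consist of the $\lceil|S_r|/2\rceil$ empirically best arms.
> 2. Measure each arm of $S_R$ exactly $\lceil\ell\rceil N$ times. Begin a ranking $\sigma$ with these arms, in decreasing empirical order.
> 3. Measure all arms $N$ times. Complete $\sigma$ with the remaining arms, in decreasing empirical order.
> 4. Measure all arms $N$ times. Let $\hat\theta_k$ be the projection of $(\hat p_k-\varepsilon)/\gamma$ onto $[0,1]$. Return $(\sigma,\hat\theta)$.

Let $\delta_j=2^{-j}$, and let $J$ be the first $j$ with $\delta_j\le\delta_\star$. The algorithm runs in epochs $j=0,\dots,J$. Epoch $j$ uses the output $(\sigma,\hat\theta)$ of Screen$(\delta_j)$, or an arbitrary pair if $j=0$. For $j<J$, it ends once it has served all batches of Screen$(\delta_{j+1})$. Epoch $J$ serves no batch and lasts until the horizon.

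> **Algorithm 2: Spare-Budget Screening (SBS), one round of epoch $j$**
>
> 1. Measure all arms of $B=\{\sigma_1,\dots,\sigma_s\}$.
> 2. If $j<J$ and no batch is open, open the next one. Give it the current signals of its members in $B$.
> 3. If some arm of $B$ is positive and a batch is open, measure the members of that batch outside $B$ and close it.
> 4. If no arm of $B$ is positive, measure $\sigma_{s+1},\dots,\sigma_m$ until some $\sigma_i$ is positive. The *tail option* is $(\sigma_i,1)$, with score $a(\hat\theta_{\sigma_i})$. If none is positive, it is $(\sigma_{m+1},\emptyset)$, with score $\hat\theta_{\sigma_{m+1}}$.
> 5. Score each option $(k,Z_k)$, $k\in B$, by $U^{1,\delta_j}$ on its rewards in this epoch. Among these options and the tail option, if any, play one with the highest score.

**Theorem 3.** *Under (5), $R_\theta^{\rm SBS}(T)\lesssim\Phi$ for all $\theta$.*

The proof is in Appendix II. Using SBS when (5) holds and OM otherwise, we obtain our main result.

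**Corollary.** *If $K\ge K_0\min\{m,1/c,1/\varepsilon\}$, then $R^\star\asymp\min\{T,\sqrt{KT},\Phi\}$. The upper bound holds without this condition.*

## VI. Impact of the Noise and of the Cost

**Noise.** Take $K$ large, $T\ge K$, $c=0$ and $m=\lfloor K/K_0\rfloor$. The corollary gives the following rates.

| $\varepsilon$ | at most $1/K$ | $K^{-1/2}$ | $1/4$ | $1/2$ |
|---|---|---|---|---|
| $R^\star\asymp$ | $\sqrt{KT}$ | $K^{1/4}\sqrt{T\log K}$ | $\sqrt{T\log K}$ | $\sqrt{KT}$ |

Noise never raises the achievable reward, and the benchmark suffers the same noise as the learner. What noise reduces is the price of not knowing $\theta$.

**Cost.** Suppose that $m\rho$ is large and $c>0$ is sufficiently small. After an initial linear phase, the regret passes through three regimes:

- $\sqrt{HT/\rho}$, until $T\asymp H^3/(\rho c^2K^2)$;
- $(cK/\rho)^{1/3}T^{2/3}$, until $T\asymp K\rho^2/c^2$;
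- $\sqrt{KT}$ from then on.

**One measurement.** In the setting of [1], with $K\ge K_0$, the rate is $\min\{T,\sqrt{KT}\}$ at every cost and noise level.

## VII. Conclusion

Additional measurements improve the worst-case regret of predictive bandits only if they are noisy, plentiful and cheap, and the corollary quantifies the improvement up to constants. We have not optimized these constants, and our $K_0$ is large. The case $K<K_0\min\{m,1/c,1/\varepsilon\}$, in which the regret can vanish, is not characterized here.

## Appendix I. Proof of Theorem 2

We first bound the effect of planning in a wrong model, and then the errors of the index.

**Lemma 1.** *Let $M'$ be ordered, with optimal policy $u'$ given by backward induction. Let $M$ be any model.*

*(i) If $M\le M'$ coordinatewise, then $V(M)\le V(M')$.*

*(ii) Run $u'$ in $M$ and let $o$ be the option played. There are weights $D_k\in[0,1]$, determined before $Z_k$ is seen, such that*

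$$V(M')-\mu_M(u')=\mathbb E_M\Big[\sum_{k\text{ measured}}(p_k'-p_k)D_k+r'_o-r_o\Big],\qquad \mathbb E_M\sum_{k\text{ measured}}p_kD_k\le1.$$

*Proof.* The optimal value-to-go in $M'$ depends only on the set of measured arms and on the largest value $y$ of $r'_{k,Z_k}$ among them, with $y=0$ initially. By backward induction it is nondecreasing and 1-Lipschitz in $y$.

Let $D_k$ be its value after $Z_k=1$ minus its value after $Z_k=0$. Since $M'$ is ordered,

$$0\le D_k\le\max\{y,r'_{k,1}\}-y.$$

Part (i) follows by backward induction from $D_k\ge0$. The identity in (ii) is the sum of the Bellman equations along the trajectory. Finally, $Z_kD_k$ is at most the increment of $y$. Hence $\sum Z_kD_k\le1$ on every trajectory, and taking expectations gives the last claim. ∎

**Lemma 2.** *For i.i.d. $\mathrm{Ber}(p)$ samples, the index $U=U^{s,\delta}$ satisfies*

$$\text{(i)}\ \ \mathbb E\sup_{n\ge s}(p-U(n))_+\lesssim\delta p,\qquad\text{(ii)}\ \ \sum_{n\ge0}\mathbb E\big(U(n)-p-2\delta(p+1/s)\big)_+\lesssim\frac1\delta.$$

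*Proof.* (i) Write $\nu=np$ and $Y_n=n\hat p_n$. For $\tau\ge0$, the process $\exp(\tau(\nu-Y_n)-\nu\tau^2/2)$ is a supermartingale. Suppose that $U(n)<(1-y)p$ for some $n\ge s$, where $y\in(0,1)$. Then

$$\nu-Y_n>y\nu+\delta^{-1/2}(Y_n+1)^{1/4}.$$

In particular $\nu>\delta^{-1/2}\ge1$.

By the maximal inequality with $\tau=1/2$, the probability that $Y_n<\nu/2$ for some such $n$ is at most $\exp(-\delta^{-1/2}/8)\lesssim\delta$.

If instead $Y_n\ge\nu/2$, choose $i\ge0$ with $2^i\le\nu<2^{i+1}$. Then $\nu-Y_n>z_i:=y2^i+\delta^{-1/2}2^{(i-1)/4}$. With $\tau=z_i/2^{i+1}$, the probability that this occurs in block $i$ is at most

$$\exp(-z_i^2/2^{i+2})\le\exp\big(-y^22^i/4-2^{-i/2}/(6\delta)\big).$$

Integrating over $y$ and summing over $i$ gives a constant multiple of $\sum_i2^{-i/2}\exp(-2^{-i/2}/(6\delta))\lesssim\delta$.

(ii) Let $v=p+1/s$ and $n_1=1/(\delta^2v)$, and let $A_n$ be the bonus added to $\hat p_n$. The term $n=0$ is at most one. Every other term is at most

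$$\mathbb E(A_n-\delta v)_++\mathbb E(\hat p_n-p-\delta v)_+.$$

For $n\le n_1$, Jensen's inequality bounds this by $\delta^{-1/2}v^{1/4}n^{-3/4}+\sqrt{v/n}$. For $n>n_1$ we have $nv\ge1$, and it is at most

$$\frac{\mathbb EA_n^2}{\delta v}+\frac{\mathbb E(\hat p_n-p)^4}{(\delta v)^3}\le\frac1{\delta^2v^{1/2}n^{3/2}}+\frac4{\delta^3vn^2}.$$

Each of the four resulting sums is $O(1/\delta)$. ∎

*Proof of Theorem 2.* If $\delta>\bar\delta$, the regret is at most $T\lesssim\sqrt{KT}$. Assume $\delta\le\bar\delta$ and write $\mathcal R$ for the regret. The first $K$ rounds contribute at most $3K$. Generate the observations from independent i.i.d. sequences, one for the signals of each arm and one for the rewards of each option.

*Underestimation.* Let $\xi_k$ be the supremum in Lemma 2(i) for the signals of arm $k$. Let $\xi'_k$ be the sum of the suprema for its three options. Define a random model $\underline M$ by

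$$\underline p_k=p_k-\xi_k,\qquad\underline r_{k,z}=(r_{k,z}-\xi'_k)_+.$$

Then $\underline M\le M_t$ for all $t>K$.

Let $u^\star$ be optimal for the true model. Each leaf of $u^\star$ contributes to $\mu_{\underline M}(u^\star)$ a product of independent factors. By Lemma 1(i),

$$\mathbb EV(M_t)\ge\mathbb E\mu_{\underline M}(u^\star)=\mu_{\mathbb E\underline M}(u^\star).$$

For $\bar\delta$ small, Lemma 2(i) gives $p_k-\mathbb E\underline p_k\lesssim\delta\,\mathbb E\underline p_k$ and $r_o-\mathbb E\underline r_o\lesssim\delta$. Apply Lemma 1(ii) with the true model as $M'$ and $\mathbb E\underline M$ as $M$. This gives

$$V(\theta)-\mathbb EV(M_t)\lesssim\delta.$$

*Overestimation.* Apply Lemma 1(ii) with $M_t$ as $M'$ and the true model as $M$. Bound each index error by the margin in Lemma 2(ii) plus the excess over that margin.

In each round the margins contribute $O(\delta)$, plus at most $2\delta/s$ per measurement. An excess is charged only when its sequence advances, hence at most once for each $n$. If $N_{\rm tot}$ is the total number of measurements, we obtain

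$$\sum_{t>K}\mathbb E\big[V(M_t)-\mu_\theta(u_t)\big]\lesssim\delta T+\frac\delta s\,\mathbb EN_{\rm tot}+\frac K\delta.$$

Now $1/s\le1/m+c$, $N_{\rm tot}\le mT$ and $c\,\mathbb EN_{\rm tot}\le T+\mathcal R$. Hence $\mathcal R\lesssim\delta T+\delta\mathcal R+K/\delta$. For $\bar\delta$ small, this gives $\mathcal R\lesssim\sqrt{KT}$. ∎

## Appendix II. Proof of Theorem 3

We compare SBS with the optimal policy for free measurements, whose value is at least $V(\theta)$. For $y\in[0,1]^{m+1}$, put $Q_i=\prod_{j<i}(1-p(y_j))$ and

$$F(y)=\sum_{i\le m}Q_i\,p(y_i)\max\{a(y_i),b(y_1)\}+Q_{m+1}\max\{y_{m+1},b(y_1)\}.$$

This is the reward, before costs, of measuring arms with means $y_1,\dots,y_m$ until a signal is positive, with the first arm and an unmeasured arm as alternatives. Let $y^\star$ list the $m+1$ largest means in decreasing order.

**Lemma 3.** *(i) When $c=0$, the optimal value is $F(y^\star)$.*

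*(ii) Let $d_i=\big(\sqrt{p(y_i^\star)}-\sqrt{p(y_i)}\big)_+$ and $\mathcal E=\sum_{i\le m+1}(1-\varepsilon)^{i-1}d_i^2$. Then*

$$F(y^\star)-F(y)\le3(2\sqrt{\mathcal E}+\mathcal E)/\gamma.$$

*Proof.* (i) We show by induction on $j$ that, with $j$ measurements left and any outside option, it is optimal to measure the $j$ best unmeasured arms.

A free measurement never hurts. So some optimal policy measures an arm $k$ and then, by induction, the $j-1$ best of the others. Suppose $k$ is not among the $j$ best. Then the $j$-th best arm $i$ stays unmeasured, and $\theta_i\ge\theta_k$.

Let $Y$ be the larger posterior mean of these two arms when only $k$ is measured. Let $Y'$ be the same when only $i$ is measured. By independence, it suffices to show $\mathbb E\max\{w,Y\}\le\mathbb E\max\{w,Y'\}$ for every constant $w$.

If $w\ge\theta_i$, this follows from $p(\theta_k)(a(\theta_k)-w)_+\le p(\theta_i)(a(\theta_i)-w)_+$. If $w<\theta_i$, the left side equals

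$$\max\{\theta_i,\ (1-\varepsilon)(\theta_i+\theta_k)-\gamma\theta_i\theta_k\}.$$

The second entry is the value of measuring one arm and switching to the other on a negative signal. It is symmetric in the two arms, as observed in [1]. Both entries are therefore at most $\mathbb EY'$. This completes the induction.

Measuring the $m$ best arms and playing the best option yields $F(y^\star)$.

(ii) Couple the signals under $y^\star$ and $y$ through common uniform variables. Let $i^\star$ and $i^\circ$ be the respective first positive positions, or $m+1$ if there is none. With $Q_i$ computed from $y$,

$$\mathbb P(i^\star<i^\circ)\le\sum_iQ_i(y_i^\star-y_i)_+.$$

On the complement, replacing $i^\star$ by $i^\circ$ can only increase the payoff under $y^\star$, because $y^\star$ is sorted. Since $p$ takes values in $[\varepsilon,1-\varepsilon]$, for $z'\ge z$ we have

$$p(z)(a(z')-a(z))\le z'-z,\qquad(1-p(z))(b(z')-b(z))\le z'-z.$$

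The terms involving $b$ matter only when $i^\circ>1$, which has probability $1-p(y_1)$. Altogether,

$$F(y^\star)-F(y)\le3\sum_iQ_i(y^\star_i-y_i)_+=\frac3\gamma\sum_iQ_i\,d_i\big(2\sqrt{p(y_i)}+d_i\big).$$

Conclude by Cauchy–Schwarz, using $\sum_iQ_ip(y_i)\le1$ and $Q_i\le(1-\varepsilon)^{i-1}$. ∎

For a ranking $\sigma$, let $y^\sigma$ list the means of $\sigma_1,\dots,\sigma_{m+1}$, with the first $s$ entries rearranged in decreasing order.

**Lemma 4.** *Screen$(\delta)$ uses $O(K/(\rho\delta^2))$ measurements in $O(H/(\rho\delta^2))$ batches. Its output satisfies*

$$\mathbb E[F(y^\star)-F(y^\sigma)]\lesssim\delta.$$

*Given $\sigma$, each $\hat\theta_k$ and each $a(\hat\theta_k)$ has mean absolute error $O(\delta)$.*

*Proof.* We have $|S_r|=\lceil K/2^r\rceil$, and $n=|S_R|$ satisfies $s\le K/\ell\le n\le4K/\ell$. The procedure thus makes $O(KN)$ measurements in $O(\ell N)$ passes over sets of arms. A pass over $S$ takes at most $1+3|S|/m$ batches. Since $\ell\lesssim\log(2+K\rho)$, the counts follow.

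*Concentration.* Put $x_k=\sqrt{p(\theta_k)}$. Let $x^S_{(i)}$ be the $i$-th largest of these values in a set $S$, and write $x_{(i)}$ when $S=[K]$. Suppose each arm of $S$ is measured $N'$ times, and let $e_k=\sqrt{\hat p_k}-x_k$.

Chernoff's bound and $I(y,z)\ge(\sqrt y-\sqrt z)^2$ give $\mathbb P(|e_k|\ge t)\le2e^{-N't^2}$. Hence $\mathbb Ee_k^2\le2/N'$ and $\mathbb E\exp(N'e_k^2/2)\le3$. Let $\Sigma_j$ be the sum of the $j$ largest $e_k^2$. Jensen's inequality gives

$$\mathbb E\Sigma_j\le\frac{2j}{N'}\log\frac{3|S|}j.\tag{6}$$

We derive two consequences. Both use the fact that sorting two vectors does not increase their Euclidean distance. Below, $A$ is the set of the $j$ truly best arms of $S$.

*Selection.* Let $S'$ consist of the $n'$ empirically best arms of $S$. For $j\le n'$,

$$\mathbb E\sum_{i\le j}\big(x^S_{(i)}-x^{S'}_{(i)}\big)^2\le\frac{8j}{N'}\log\frac{3|S|}{n'}.\tag{7}$$

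To see this, let $d=|A\setminus S'|$. Replace these $d$ arms by the $d$ arms of $S'\setminus A$ with the smallest $e_k^2$. The set $S'\setminus A$ has $n'-j+d$ elements, so the squared errors of the replacements total at most $(j/n')\Sigma_{n'}$.

If $k'$ replaces $k$, then $0\le x_k-x_{k'}\le|e_k|+|e_{k'}|$. The $j$ best arms of $S'$ dominate the resulting set in sorted order. So the sum in (7) is at most $2\sum_{k\in A}e_k^2+2(j/n')\Sigma_{n'}$, and (6) applies.

*Ordering.* Let $\mathcal I$ be a set of positions $i\le j$ at which $\sigma_i$ is empirically best in $S\setminus\{\sigma_1,\dots,\sigma_{i-1}\}$. Then

$$\sum_{i\in\mathcal I}\big(x^S_{(i)}-x_{\sigma_i}\big)_+^2\le4\Sigma_j.\tag{8}$$

Indeed, $\sqrt{\hat p_{\sigma_i}}$ is at least the $i$-th largest empirical value in $A$. The squared distance between the sorted true and empirical values of $A$ is at most $\Sigma_j$. Also $\sum_{i\in\mathcal I}e_{\sigma_i}^2\le\Sigma_j$.

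*The ranking.* Rearrange the first $s$ arms of $\sigma$ by their true means, and define $d_i$ as in Lemma 3 for all $i\le K$. Apply (7) to each halving step. Minkowski's inequality and $\sum_r(2/3)^{r/2}<\infty$ give

$$\mathbb E\sum_{i\le j}\big(x_{(i)}-x^{S_R}_{(i)}\big)^2\lesssim j/N\qquad(j\le n).$$

In line 2 of Screen, we have $N'\ge\ell N$ and $\log(3n/s)\le2\ell$. Use (7) with $n'=s$ for the first $s$ positions. Use (8) and (6) for positions $s+1,\dots,j$. This gives $\mathbb E\sum_{i\le j}d_i^2\lesssim j/N$ for every $j\le n$. Summation by parts then yields

$$\mathbb E\sum_{i\le n}(1-\varepsilon)^{i-1}d_i^2\lesssim\frac1{\varepsilon N}.$$

For positions beyond $n$, apply (8) to line 3 of Screen, with $S=[K]$ and $j=K$. Put $z=\varepsilon K$, so that $z\ge K/s\ge1$ and $\ell\le\log(ez)$. Then

$$\mathbb E\sum_{i>n}(1-\varepsilon)^{i-1}d_i^2\lesssim\frac KNe^{-\varepsilon K/\ell}\le\frac{z\,e^{-z/\log(ez)}}{\varepsilon N}\lesssim\frac1{\varepsilon N}.$$

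Thus $\mathbb E\mathcal E\lesssim1/(\varepsilon N)\le\gamma^2\delta^2$. Lemma 3(ii) and Jensen's inequality give the bound on $F$.

*The scores.* On $[\sqrt\varepsilon,\sqrt{1-\varepsilon}]$, both

$$\theta_k=\frac{x_k^2-\varepsilon}\gamma\qquad\text{and}\qquad a(\theta_k)=\frac{1-\varepsilon}\gamma\Big(1-\frac\varepsilon{x_k^2}\Big)$$

are $(2/\sqrt\rho)$-Lipschitz functions of $x_k$. The samples of line 4 are independent of $\sigma$ and satisfy $\mathbb E|e_k|\le\sqrt{2\rho}\,\delta$. ∎

*Proof of Theorem 3.* SBS respects the budget, because $s+m/2\le m$.

A batch takes its signals in $B$ from its opening round, whatever their values. It takes its other signals in a round selected by the signals of $B$ alone. Screen therefore receives independent samples with the correct laws, and Lemma 4 applies. In epoch 0 its error bounds hold trivially, since $\delta_0=1$.

An open batch is closed in each round with probability at least $1-(1-\varepsilon)^s>1/2$. Given the past, epoch $j<J$ thus has expected length $O(\Lambda_j)$, where $\Lambda_j=H/(\rho\delta_j^2)$. Set $\Lambda_J=T$.

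Let $o_t$ be the option played, and let $o_t^\star$ be the option of highest mean among those compared in line 5 of SBS. The regret of round $t$ is at most the expectation of

$$\big(F(y^\star)-r_{o_t^\star}\big)+\big(r_{o_t^\star}-r_{o_t}\big)+c\cdot\#\{\text{measurements in round }t\}.$$

*First term.* Given the past, $r_{o_t^\star}$ has mean $F(y^\sigma)$, which is at most $F(y^\star)$ by Lemma 3(i). By Lemma 4, this term contributes $O(\delta_j\Lambda_j)$ in epoch $j$.

*Second term.* Draw all signals first. Then draw the rewards from an independent sequence for each epoch and option. The epochs, the rankings and the options $o_t^\star$ depend only on the signals.

Since $o_t$ has the highest score, the second term is at most the underestimate of $o_t^\star$ plus the overestimate of $o_t$. In epoch $j$, these errors are bounded as follows.

- Underestimates of options in $B$ contribute $O(\delta_j\Lambda_j)$. This follows from Lemma 2(i), applied conditionally on all signals.
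- Overestimates of options in $B$ contribute $O(\delta_j\Lambda_j+s/\delta_j)$. This follows from Lemma 2(ii), applied to the $2s$ options.
- Errors of the tail option contribute $O(\delta_j\Lambda_j)$ by Lemma 4. Indeed, the law of that option in each round depends on $\sigma$ but not on $\hat\theta$.

*Third term.* Lines 1 and 4 of SBS make at most $s+1/\varepsilon\le3/\rho$ measurements per round in expectation. The batches add $O(K/(\rho\delta_j^2))$ measurements in epoch $j<J$.

Summing the geometric series, with $\delta_J\asymp\delta_\star$, we obtain

$$R^{\rm SBS}_\theta(T)\lesssim T\delta_\star+\frac H{\rho\delta_\star}+\frac{cK}{\rho\delta_\star^2}+\frac{cT}\rho.$$

We have $\delta_\star^2\ge H/(\rho T)$, $\delta_\star^3\ge cK/(\rho T)$ and $\delta_\star\ge c/\rho$. Each term is therefore at most $T\delta_\star=\Phi$. ∎
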